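# LABEL NOISE MAKES A LAZY SOFTMAX NETWORK LEARN FEATURES IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Label noise is known to pull SGD out of the kernel regime in models whose predictor is linear in the input. We prove a polynomial-time result of this kind for a nonlinear model: a softmax layer with a trained query matrix, frozen random keys, and a trained readout with biases. Inputs are $d$-dimensional Gaussians. The target depends on a fixed number of directions and satisfies an isotropy condition and a moment condition; examples include a ReLU neuron, Hermite polynomials of any degree, and Gaussian parities. Take $d^5\le n\le d^p$ samples, with $p$ fixed, and a suitably scaled large initialization. Gradient descent then misses every component of degree above $p$. With the same initialization and step size, early-stopped label-noise SGD reaches any fixed accuracy. Its width and iteration count are bounded by an absolute power of $n$.

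## 1 INTRODUCTION

A network trained by gradient descent (GD) from a large initialization behaves like a kernel method (Chizat et al., 2019). Label noise can change this outcome. Li et al. (2022) showed that it lets diagonal linear networks recover sparse vectors. Anonymous (2026) showed that it lets two-layer linear networks recover low-rank matrices, and asked which parts of the phenomenon survive beyond linear factorizations.

In both results the predictor is linear in the input, so noise saves at most a factor of the dimension in sample size. Both also take the step size to zero without bounding the running time. For nonlinear targets much more is at stake, since a kernel method needs about $d^k$ samples to learn a polynomial of degree $k$. We therefore ask:

*Can label noise make a lazy nonlinear network learn such targets in polynomial time?*

We show that it can, and the reason is unexpected. The network first memorizes its labels, and noise then drives it to memorize them more cheaply. It does so by giving large features to the inputs with large residuals. This stretches the directions on which the *size* of the label depends, until the network represents the target and no longer needs to memorize it.

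### 1.1 MAIN CONTRIBUTIONS

**Theorem 1 (informal).** *Consider the softmax network of Section 2, with frozen keys and the scaling specified there. Let the inputs be Gaussian and the target admissible (Definition 1), and let $d^5\le n\le d^p$. GD converges to an interpolator whose error is at least the norm of the target's components of degree above $p$, up to $o(1)$. Label-noise SGD, stopped by an explicit rule, has error at most $\varepsilon$ after $n^{O(1)}$ steps.*

For a Hermite polynomial or a parity of any degree $k>5$, label-noise SGD therefore succeeds with $d^5$ samples, while GD is no better than predicting zero with $d^{k-1}$. The exponent of the running time does not depend on $k$.

One step of the proof applies to any smooth feature extractor, of any depth. With our readout and scaling, and as long as the feature kernel $K$ stays nondegenerate, label-noise SGD follows gradient flow on a weighted sum of $\operatorname{tr}K$ and $y^\top K^{-1}y$, after centering (Proposition 3). These are the two quantities in the classical Rademacher bound for kernel methods.

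### 1.2 RELATED WORK

**Noise and implicit regularization.** Blanc et al. (2020) and Damian et al. (2021) relate label noise to the trace of the Hessian. Li et al. (2022), building on Katzenberger (1991), identify the limiting sharpness flow. Appendix B.2 is a quantitative version of their calculation. HaoChen et al. (2021) prove polynomial-time sparse recovery for a linear predictor.

**Nonlinear networks.** Gatmiry et al. (2024) prove convergence of the sharpness flow for linearly independent inputs, hence $n\le d$. Wen et al. (2023) and Vardhan et al. (2026) study when flattest interpolators generalize. Huang et al. (2025) show that label noise suppresses memorization in a signal-plus-noise classification model. Takakura & Suzuki (2024) study label noise in explicitly regularized mean-field dynamics. We know of no earlier result in which label noise saves an arbitrary power of $d$ in sample size.

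**Learning index models.** Online SGD slows down as the lowest Hermite degree $k$ of the target grows (Ben Arous et al., 2021), and correlational query lower bounds scale as $d^{k/2}$ (Damian et al., 2022). Transforming the labels avoids this barrier (Mondelli & Montanari, 2018; Chen & Meka, 2020). Reusing batches can do so implicitly (Dandi et al., 2024; Lee et al., 2024). Several of these procedures use fewer samples than ours. Our contribution is that label noise produces such a transformation, in a network where GD learns no features.

**Kernel learning.** The objective in Proposition 3 is of the type studied by Bartlett & Mendelson (2002) and Lanckriet et al. (2004). Learning a linear map inside a kernel is studied by Chen et al. (2023) and Bietti et al. (2023). We also use three known ideas: exponential random features (Choromanski et al., 2021), the ridge created by the diagonal of a high-dimensional kernel matrix (El Karoui, 2010), and dimension lower bounds for kernels (Kamath et al., 2020; Ghorbani et al., 2021).

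## 2 GD MEMORIZES WHILE LABEL-NOISE SGD LEARNS

### 2.1 TARGETS, NETWORK AND TRAINING DYNAMICS

**Data.** Let $x_1,\dots,x_n$ be independent $N(0,I_d)$ vectors and let
$$y_i=f_\star(x_i),\qquad f_\star(x)=h(z),\qquad z=V^\top x,$$
where $V\in\mathbb R^{d\times r}$ is unknown and has orthonormal columns. For functions, $\|\cdot\|$ is the Gaussian $L^2$ norm. Write $h_k$ for the Hermite component of $h$ of degree $k$, and $h_{>k}=\sum_{j>k}h_j$.

**Definition 1.** A function $h:\mathbb R^r\to\mathbb R$ of polynomial growth with $\|h\|=1$ is *admissible* if:

- **(A1)** The group $\{O\in O(r):h\circ O=\pm h\}$ acts irreducibly on $\mathbb R^r$.
- **(A2)** Whenever $k\ge1$, $h_k=0$ and $h_{>k}\neq0$, we have $\mathbb E[h_{>k}^2(|z|^2-r)]>0$.

Condition (A1) is automatic for $r=1$. Condition (A2) holds in three cases.

1. *No gaps.* It is vacuous if no Hermite degree is skipped, as for a generic polynomial.
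2. *Pure degree.* Integration by parts gives $\mathbb E[e^2(|z|^2-r)]=2\langle e,z\cdot\nabla e\rangle$. For $e=h=h_k$, this equals $2k$.
3. *Homogeneous targets.* Let $h$ be positively homogeneous of degree $s>0$ and let $e=h_{>k}$. Then $z\cdot\nabla e-sh$ is a polynomial of degree at most $k$, so the same expression equals $2s\|e\|^2$.

After normalization, admissible targets thus include $\max(z,0)$, $\mathrm{He}_k(z)$, the parity $z_1\cdots z_k$, and every bias-free ReLU network, of any depth, that satisfies (A1).

**Network.** Let $G\in\mathbb R^{m\times d}$ have frozen independent $N(0,1)$ entries. We train $\theta=(W,a,c,b)\in\mathbb R^{d\times d}\times\mathbb R^m\times\mathbb R^m\times\mathbb R$ in
$$f_\theta(x)=\langle a,\psi(Mx)+\kappa c\rangle+\alpha b,\qquad \psi(u)=\sqrt m\,\operatorname{softmax}(Gu),\qquad M=W/\alpha. \tag{1}$$
The feature bias $c$ is redundant, like the shift of a normalization layer that precedes a linear head. It nevertheless matters for the noisy dynamics.

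**A common initialization.** For a small constant $\tau>0$, set $\kappa=\tau\sqrt n$. Both algorithms start from
$$W_0=\alpha\sqrt{\log(n\tau)/d}\;I_d,\qquad a_0=c_0=0,\qquad b_0=0.$$

**Algorithms.** Let $R_i=f_\theta(x_i)-y_i$ and $L=|R|^2/(2n)$. GD iterates $\theta_{k+1}=\theta_k-\eta\nabla L(\theta_k)$. Label-noise SGD draws independent uniform $i_k\in\{1,\dots,n\}$ and $\xi_k\in\{\pm\sigma\}$, and iterates
$$\theta_{k+1}=\theta_k+\eta(\xi_k-R_{i_k})\nabla f_{\theta_k}(x_{i_k}).$$
All of $\theta$ is updated simultaneously, with one constant step size and no explicit regularization. For a target accuracy $\varepsilon$, put $\varepsilon_1=\varepsilon/4$ and stop SGD at
$$N=\min\{k:\|M_k\|_F^2\le\|M_0\|_F^2-\log(1/\varepsilon_1)\}. \tag{2}$$

### 2.2 MAIN SEPARATION THEOREM

**Theorem 1.** *There is an absolute integer $C_\star$ with the following property. Fix an admissible $h$, an integer $p\ge5$, and $\varepsilon,\sigma\in(0,1)$. Fix $\tau>0$ sufficiently small in terms of $h,p,\varepsilon$. Let*
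$$d^5\le n\le d^p,\qquad m=n^{C_\star},\qquad\alpha=m^{C_\star},\qquad\eta=\alpha^{-C_\star}.$$
*As $d\to\infty$, with probability $1-o(1)$ over the data, the keys and the algorithm:*

*(a) GD converges to an interpolator $f_{\rm GD}$ with $\|f_{\rm GD}-f_\star\|\ge\|h_{>p}\|-o(1)$.*

*(b) Label-noise SGD stops at $N\le\eta^{-3}$, and $\|f_{\theta_N}-f_\star\|\le\varepsilon$.*

Neither the architecture nor the stopping rule uses $V$, $r$ or $h$, except through the requirement that $\tau$ be small.

## 3 WHY NOISE CREATES FEATURES

### 3.1 DETERMINISTIC TRAINING KEEPS THE INITIAL FEATURES

The first two propositions allow arbitrary features. Replace $\psi(Mx_i)$ in (1) by $\psi_i(M)$, where $\psi_i:\mathbb R^q\to\mathbb R^m$. Put
$$K_{ij}=\langle\psi_i,\psi_j\rangle,\qquad \Pi=I-\mathbf 1\mathbf 1^\top/n,\qquad\widetilde K=\Pi K\Pi.$$
For a large absolute constant $C_0$, a number $\Lambda\ge C_0$ and a set $\mathcal T\subset\mathbb R^q$, we assume:

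**(F)** The derivatives of each $\psi_i$ of orders $0$ to $5$ are everywhere bounded by $\Lambda$. Also $n,m,q,|y|\le\Lambda$ and $\kappa,1/\sigma\in[1,\Lambda]$. The set $\mathcal T$ contains the ball of radius $1/\Lambda$ about $M_0$, and $\widetilde K\succeq\Pi$ on $\mathcal T$. Finally, $\alpha\ge\Lambda^{C_0}$ and $\eta\le\alpha^{-C_0}$.

**Proposition 2 (GD is lazy).** *Under (F), GD converges to an interpolator with*
$$|M-M_0|+\operatorname{dist}\big(a,\operatorname{span}\{\psi_i(M_0)\}\big)\le\alpha^{-1/2}.$$

The GD predictor thus lies near a space of dimension at most $n+1$ that does not depend on $V$. This gives Theorem 1(a); see Appendix A.

### 3.2 LABEL NOISE PERFORMS KERNEL LEARNING

Let $\lambda(M)=\widetilde K^+y$. The interpolating readout of least norm is $a(M)=\sum_i\lambda_i\psi_i$. Define
$$\mathcal E(M)=\frac{\operatorname{tr}\widetilde K}{n\kappa^2}+y^\top\widetilde K^+y,\qquad \Delta=\frac{\eta^2\sigma^2\kappa^2}{2\alpha^2}.$$

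**Proposition 3 (Noise learns the kernel).** *Under (F), with probability at least $1-1/\Lambda$, the following holds for every $k\le\Lambda/\Delta$ such that $M_0,\dots,M_{k-1}\in\mathcal T$:*
$$\Big|M_k-M_0+\frac\Delta2\sum_{j<k}\nabla\mathcal E(M_j)\Big|\le\alpha^{-1/2}.$$
*If also $k\Delta\ge1/\Lambda$, then $|a_k-a(M_k)|+|R(\theta_k)|\le\alpha^{-1/2}$.*

Here the feature bias enters. Since $\nabla_cf=\kappa a$, the trace of the Hessian contains $\kappa^2|a|^2$. Noise therefore keeps the readout at minimum norm while the features move. The proof is in Appendix B.

### 3.3 THE COST OF MEMORIZATION DEPENDS ON THE INPUT

Return to the softmax network and put $\Sigma=M^\top M$. At large width its kernel is $\Gamma(x,x')=e^{x^\top\Sigma x'}$. The diagonal is $\Gamma(x,x)=n\nu w(x)$, where
$$\nu=e^{\operatorname{tr}\Sigma}/n,\qquad w(x)=e^{x^\top\Sigma x-\operatorname{tr}\Sigma}.$$
Initially $\nu=\tau$, and (2) stops when $\nu$ falls to $\varepsilon_1\tau$.

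The diagonal acts as a ridge whose size depends on the input. Treating $\nu$ and $\Sigma$ as independent variables, the population form of the interpolation equations is
$$\nu w\ell+\Gamma\ell+\mu=f_\star,\qquad\mathbb E\ell=0. \tag{3}$$
Here $\mu\in\mathbb R$ and $(\Gamma\ell)(x)=\mathbb E_{x'}[\Gamma(x,x')\ell(x')]$. The function $\Gamma\ell+\mu$ is the prediction at a fresh input, and $\nu w\ell$ is the memorized part. Define
$$A(\nu,\Sigma)=\nu\,\mathbb E[w(\ell^2-\tau^{-2})xx^\top]+\mathbb E[\ell(x)\ell(x')\Gamma(x,x')xx'^\top]. \tag{4}$$

Choose $k_\star\ge1$ with $\|h_{>k_\star}\|<\varepsilon_1^2/8$, and set
$$S_1=\tau^{1/(2k_\star)},\qquad I_\tau=[\varepsilon_1\tau/2,\,3\tau],\qquad P=VV^\top.$$
Let $\mathcal T$ consist of the matrices $M$ with $\nu(M)\in I_\tau$ and
$$\|M-\bar M\|_{\rm op}\le d^{-5/4}\quad\text{for some }\bar M=\beta P+\omega(I-P),\quad 0\le\beta,\omega\le\sqrt{S_1}. \tag{5}$$
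On $\mathcal T$ we have $d\omega^2=\log n+O(1)$. Let $f_M$ be the interpolating network with readout $a(M)$.

**Proposition 4 (Population approximation).** *In the setting of Theorem 1, with probability $1-o(1)$, we have $\mathcal E(M_0)=O(1)$ and, uniformly on $\mathcal T$:*

*(i) $\widetilde K\succeq\Pi$;*

*(ii) $-\frac12\nabla\mathcal E(M)=M(A(\nu,\Sigma)+E)+E'$, with $\|E\|_{\rm op}\le d^{-7/5}$ and $\|E'\|_F\le n^{-10}$;*

*(iii) $\|f_M-f_\star\|=\|\nu w\ell\|+o(1)$.*

The proof is in Appendix C.

### 3.4 WHY CHEAPER MEMORIZATION REVEALS THE TARGET

At $\Sigma=SP$, equation (3) involves only $z$. With $e=\nu\ell$, $w=e^{S(|z|^2-r)}$ and $\Gamma=e^{Sz\cdot z'}$, it reads
$$we+\Gamma e/\nu+\mu=h,\qquad\mathbb Ee=0. \tag{6}$$
Let $\mathcal R=\mathbb E[we^2]$. By (A1), $A(\nu,SP)=a_VP+a_\perp(I-P)$, and (4) gives
$$\nu a_\perp=\mathcal R-(\nu/\tau)^2\,\mathbb Ew, \tag{7}$$
$$r\nu(a_V-a_\perp)=\mathbb E[we^2(|z|^2-r)]+\frac1\nu\mathbb E[e(z)e(z')\,\Gamma\,z\cdot z']-\frac{\nu^2}{\tau^2}\mathbb E[w(|z|^2-r)]. \tag{8}$$

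The second term in (8) measures ordinary correlation with the target. For a target of pure degree $k\ge2$, it vanishes at $S=0$. The first term comes from memorization, and for the same target it equals $2k$ at $S=0$. So the relevant directions grow exponentially from the start, whatever the degree. The next proposition shows that they keep growing until the error is small.

**Proposition 5 (No stalling).** *Let $h$ be admissible and $\tau$ sufficiently small. For all $\nu\in I_\tau$ and $0\le S\le S_1$, we have $\mathcal R\le2$, $1\le\mathbb Ew\le2$, and:*

*(i) if $\mathcal R\ge\varepsilon_1^2/8$, then $S<S_1/2$ and $a_V-a_\perp\ge1$;*

*(ii) $\|we\|^2\le2\mathcal R+\varepsilon_1^2$.*

The proof is in Appendix D. Appendix E shows that the iterates stay in $\mathcal T$ and deduces Theorem 1(b).

## 4 DISCUSSION AND FUTURE WORK

In linear models, label noise selects a simple predictor among those that fit the data. Here it also uses the squared residuals to find structure that correlations with low-degree polynomials cannot detect.

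The result has definite limits. The keys are frozen, and the proof uses the feature bias and the stated scaling. The exponents are large and unoptimized, and $d^5$ is far above the linear sample size one would hope for. Condition (A1) makes all relevant directions grow at the same rate; without it, one direction may saturate before another is found. We prove nothing when (A1) or (A2) fails. Proposition 3 needs neither condition, and offers a starting point for deeper feature extractors.

## A THE DETERMINISTIC BRANCH

In Appendices A and B, $O_\Lambda(s)$ and $O_\alpha(s)$ denote quantities of norm at most $\Lambda^Cs$ and $\alpha^Cs$. The exponent $C$ is absolute and independent of $C_0$. The concentration inequalities we use are stated in Appendix E.2.

### A.1 PROOF OF PROPOSITION 2

Let $F=(f_\theta(x_i))_i$, $v_i=\nabla F_i$ and $H=(\langle v_i,v_j\rangle)_{ij}$. Let $\bar\psi$ be the mean of the $\psi_i$, let $\widetilde\Psi$ have rows $\psi_i-\bar\psi$, and put $u=\bar\psi+\kappa c$. We work in
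$$\mathcal D=\{\theta:\operatorname{dist}(M,\mathcal T)\le\alpha^{-1/2},\ |a|,|c|,|R|\le\Lambda^2\}.$$
There $\widetilde K\succeq\Pi/2$, and the derivatives of $F$ up to order five are $O_\alpha(1)$. Keeping only the $a$ and $b$ coordinates of the gradients gives, for $\zeta\in\mathbb R^n$,
$$\zeta^\top H\zeta\ge|\widetilde\Psi^\top\zeta+(\mathbf 1^\top\zeta)u|^2+\alpha^2(\mathbf 1^\top\zeta)^2\ge\tfrac12|\widetilde\Psi^\top\zeta|^2+(\mathbf 1^\top\zeta)^2\ge\tfrac14|\zeta|^2. \tag{9}$$
In particular, $n|\nabla L|=(R^\top HR)^{1/2}\ge|R|/2$.

A GD step in $\mathcal D$ decreases $L$ by at least $\eta|\nabla L|^2/2$. It therefore decreases $|R|$ by at least $\eta|\nabla L|/4$. By induction, the path has length at most $4|y|$ and stays in $\mathcal D$. It converges to an interpolator, with $\sum_k\eta|R(\theta_k)|\le8n|y|$ and $|M_k-M_0|\le4|y|/\alpha$.

Let $\bar R_k$ be the mean residual. The step in $b$ has size $\eta\alpha|\bar R_k|$, so $\sum_k\eta|\bar R_k|\le4|y|/\alpha$. The step in $c$ is $-\eta\kappa\bar R_ka_k$, so $c_k=O_\Lambda(1/\alpha)$. Finally, $a$ is the sum of the steps $-\frac\eta n\sum_iR_i(\psi_i(M_k)+\kappa c_k)$. It is thus within $O_\Lambda(1/\alpha)$ of the stated span. ∎

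### A.2 PROOF OF THEOREM 1(a)

By Proposition 4(i) and the boundedness of the derivatives of softmax, (F) holds with $\Lambda=m^5$ with probability $1-o(1)$. By Proposition 2, $f_{\rm GD}$ is then within $o(1)$ in $L^2$ of
$$\mathcal L=\operatorname{span}\{1,\ \langle\psi(M_0x_i),\psi(M_0\,\cdot)\rangle:i\le n\}.$$
Let $\mathcal L'$ be the projection of $\mathcal L$ onto Hermite degrees above $p$, and let $g=h_{>p}(V^\top\cdot)$. Then $\|f_{\rm GD}-f_\star\|\ge\operatorname{dist}(g,\mathcal L')-o(1)$.

Since $M_0$ is scalar, the law of $\mathcal L'$ is rotation invariant. Let $O$ be an independent Haar orthogonal matrix, put $g_O=g\circ O$, and define the operator $\mathcal B=\mathbb E[g_O\otimes g_O]$. The Hermite expansion gives $|\langle g,g_O\rangle|\le\|V^\top OV\|_{\rm op}^{p+1}$. Hence $\|\mathcal B\|_{\rm HS}^2=\mathbb E\langle g,g_O\rangle^2=O(d^{-p-1})$, and
$$\mathbb E\|\mathrm{Proj}_{\mathcal L'}g\|^2=\mathbb E\operatorname{tr}(\mathrm{Proj}_{\mathcal L'}\mathcal B)\le\sqrt{n+1}\,\|\mathcal B\|_{\rm HS}=O(d^{-1/2}).$$
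Markov's inequality finishes the proof. ∎

## B THE NOISY BRANCH: PROOF OF PROPOSITION 3

Stop the process when $M_k$ leaves $\mathcal T$ or $\theta_k$ leaves $\mathcal D$. The estimates below show that the bounds on $a,c,R$ defining $\mathcal D$ are never reached. The horizon is $O_\alpha(\eta^{-2})$ steps. Each exceptional event has probability at most $\exp(-\eta^{-c})$ for an absolute $c>0$, so union bounds over steps are harmless.

### B.1 THE RESIDUAL BECOMES AND STAYS SMALL

Let $\rho=\eta^{0.45}$ and $\mathcal V=(|R|^2+\rho^2)^{1/2}$. One step changes $R$ by $O_\alpha(\eta)$, with conditional mean $-\eta HR/n+O_\alpha(\eta^2)$. The Hessian of $\mathcal V$ in $R$ is at most $1/\rho$. So when $\mathcal V\ge2\rho$, (9) bounds the conditional mean increment of $\mathcal V$ by
$$-\eta\frac{R^\top HR}{n\mathcal V}+O_\alpha(\eta^2/\rho)\le-\eta\frac{R^\top HR}{2n\mathcal V}\le-\eta\max\Big\{\frac{|\nabla L|}5,\frac{\mathcal V}{11n}\Big\}. \tag{10}$$

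Let $k_0$ be the first index with $\mathcal V<2\rho$. The geometric decay in (10) and Markov's inequality give $k_0\le\eta^{-1.01}$. Over this many steps, the martingale parts of $\mathcal V$ and $\theta$ are at most $\eta^{0.4}$ by Azuma's inequality. Summing (10) gives
$$|\theta_k-\theta_0|\le5|y|+1\le6\Lambda,\qquad |R(\theta_k)|\le|y|+1\qquad(k\le k_0).$$

Afterwards, consider an excursion of $\mathcal V$ above $2\rho$ that reaches $3\rho$ in $j$ steps. By (10), it requires a martingale deviation of at least $\rho/2+j\eta\rho/(6n)\ge c\rho\sqrt{j\eta/n}$. This has probability at most $2\exp(-\rho^2/O_\alpha(\eta))$. Thus $|R|\le3\rho$ from $k_0$ on.

### B.2 A SECOND-ORDER CORRECTOR

Define
$$\mathsf N=DF^\top H^{-1},\qquad\mathsf P=I-\mathsf N\,DF,\qquad J=\frac1{2n}\sum_i|v_i|^2.$$
Write $D_i$ for the derivative in direction $v_i$, and $H_i=DF\,v_i$. For each coordinate of $\theta$, define symmetric $n\times n$ matrices $\mathsf C,\mathsf Q$ by
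$$\zeta^\top\mathsf C\zeta=\frac1n\sum_i\zeta_i(D_i\mathsf N)\zeta,\qquad H\mathsf Q+\mathsf QH=n\mathsf C.$$
Set $\pi(\theta)=\theta-\mathsf NR+R^\top\mathsf QR$. By (9), its first three derivatives are $O_\alpha(1)$.

Since $\mathsf NH_i=v_i$,
$$D\pi[v_i]=-(D_i\mathsf N)R+2R^\top\mathsf QH_i+O_\alpha(\rho^2)=O_\alpha(\rho).$$
The definition of $\mathsf Q$ then gives $\sum_iR_i\,D\pi[v_i]=O_\alpha(\rho^3)$. Next,
$$D^2\pi[v_i,v_i]=-2(D_i\mathsf N)H_i-\mathsf ND^2F[v_i,v_i]+2H_i^\top\mathsf QH_i+O_\alpha(\rho).$$
We have $2\operatorname{tr}(H\mathsf QH)=n\operatorname{tr}(\mathsf CH)=\sum_i(D_i\mathsf N)H_i$. Differentiating $\mathsf Pv_i=0$ gives $(D_i\mathsf P)v_i=-\mathsf P\nabla^2F_i\,v_i$. Therefore
$$\sum_iD^2\pi[v_i,v_i]=\sum_i(D_i\mathsf P)v_i+O_\alpha(\rho)=-n\mathsf P\nabla J+O_\alpha(\rho).$$

By Taylor's formula, one step changes $\pi$ by
$$-\tfrac12\eta^2\sigma^2\,\mathsf P\nabla J+O_\alpha(\eta\rho^3+\eta^2\rho),$$
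plus a martingale difference of size $O_\alpha(\eta\rho)$. Sum over the horizon, and use Azuma's inequality and $\pi(\theta)-\theta=O_\alpha(\rho)$. This gives
$$\Big|\theta_k-\theta_{k_0}+\frac{\eta^2\sigma^2}2\sum_{k_0\le j<k}\mathsf P\nabla J(\theta_j)\Big|\le\eta^{1/4}. \tag{11}$$

### B.3 ELIMINATING THE READOUT

Interpolate the sum in (11) linearly in the time $s=(k-k_0)\eta^2\sigma^2/2$. We obtain a path within $2\eta^{1/4}$ of the iterates, along which
$$\dot\theta=-\mathsf P\nabla J+O(\alpha^{-10}),\qquad R=O(\alpha^{-10}).$$
Write $\mathsf P\nabla J=\nabla J-\sum_i\hat\lambda_iv_i$. For the model (1),
$$2J=\frac1n\sum_i|\psi_i+\kappa c|^2+\kappa^2|a|^2+\alpha^2+\frac1{n\alpha^2}\sum_i|\nabla_M\langle a,\psi_i\rangle|^2.$$
Hence $|\sum_i\hat\lambda_iv_i|\le|\nabla J|=O_\Lambda(1)$. By (9), $\hat\lambda=O_\Lambda(1)$, and the $b$ coordinate gives $\mathbf 1^\top\hat\lambda=O_\Lambda(1/\alpha)$. Up to errors $O_\Lambda(1/\alpha)$, therefore,
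$$\dot a=-\kappa^2a+\widetilde\Psi^\top\hat\lambda,\qquad\dot u=-\kappa^2u,$$
$$\alpha^2\dot M=-\frac1{2n}\nabla_M\sum_i|\psi_i+\kappa c|^2+\sum_i\hat\lambda_i\nabla_M\langle a,\psi_i\rangle. \tag{12}$$

In particular $\dot M=O_\Lambda(\alpha^{-2})$. Since $\Pi R=\widetilde\Psi a-\Pi y$, the component of $a$ in the row space of $\widetilde\Psi$ is $a(M)+O_\Lambda(1/\alpha)$. The orthogonal component satisfies $\dot a^\perp=-\kappa^2a^\perp+O_\Lambda(1/\alpha)$. It follows that $|a|,|c|\le10\Lambda$ throughout. It also follows that $u$ and $a-a(M)$ are $O_\Lambda(1/\alpha)$ for $s\ge2\log\alpha$.

The identity $DF\,\mathsf P=0$ gives $\widetilde\Psi\dot a=O_\Lambda(1/\alpha)$. Hence $\hat\lambda=\kappa^2\lambda(M)+O_\Lambda(1/\alpha)$. Substitute these values in (12) and use
$$\nabla(y^\top\widetilde K^+y)=-\sum_{i,j}\lambda_i\lambda_j\nabla K_{ij}.$$
For $s\ge2\log\alpha$ we obtain
$$\alpha^2\dot M=-\tfrac12\kappa^2\nabla\mathcal E(M)+O_\Lambda(1/\alpha).$$
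Integrating up to $s=\Lambda\alpha^2/\kappa^2$ accumulates an error $O_\Lambda(1/\alpha)$ in $M$. The first $k_0$ steps and the interval $s\le2\log\alpha$ contribute $O_\Lambda(1/\alpha)$ as well. Both are over once $k\Delta\ge1/\Lambda$. ∎

## C THE SOFTMAX KERNEL FOLLOWS ITS POPULATION MODEL

From here on, constants may depend on $h,p,\varepsilon,\tau$ unless we say otherwise.

### C.1 DIMENSION-FREE REGULARITY

**Lemma 6.** *There is an absolute $c_0>0$ such that (3) has a unique solution with $w^{1/2}\ell\in L^2$ whenever $\nu\in I_\tau$, $\Sigma\succeq0$ and $\|\Sigma\|_F\le c_0$. On this set, the quantities*
$$\mu\in\mathbb R,\qquad w^{1/2}\ell\in L^4,\qquad\ell\in L^2,\qquad w\ell\in L^2,\qquad A\in(\mathbb R^{d\times d},\|\cdot\|_{\rm op})$$
*are bounded, and Lipschitz with respect to $|\nu|+\|\Sigma\|_F$, uniformly in $d$.*

*Proof.* The variables $x^\top\Sigma x-\operatorname{tr}\Sigma$ and $x^\top\Sigma x'$ have $L^j$ norms at most $Cj\|\Sigma\|_F$. Put $\phi=w^{-1/2}$ and $\widehat\Gamma=\phi(x)\Gamma(x,x')\phi(x')$. For small $c_0$, Hölder's inequality shows that $w,w^{1/2},\phi,\phi f_\star$ and $\widehat\Gamma$ are bounded and Lipschitz in $L^8$.

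For $\chi=w^{1/2}\ell$, equation (3) becomes
$$(\nu+\widehat\Gamma)\chi=\phi(f_\star-\mu),\qquad\langle\phi,\chi\rangle=0.$$
The operator $\widehat\Gamma$ is positive semidefinite and bounded, and $\|\phi\|\ge1$ by Jensen's inequality. Hence
$$\mu=\frac{\langle\phi,(\nu+\widehat\Gamma)^{-1}\phi f_\star\rangle}{\langle\phi,(\nu+\widehat\Gamma)^{-1}\phi\rangle}$$
and $\chi\in L^2$ are bounded and Lipschitz. Since $\widehat\Gamma$ maps $L^2$ to $L^4$, the equation upgrades this to $\chi\in L^4$. For a unit vector $v$,
$$v^\top Av=\nu\mathbb E[(\chi^2-w/\tau^2)(v\cdot x)^2]+\mathbb E[\chi(x)\chi(x')\widehat\Gamma\,(v\cdot x)(v\cdot x')].$$
Hölder's inequality gives the remaining claims. ∎

### C.2 FINITELY MANY SAMPLES

We first prove Proposition 4 for the exact kernel $K_{ij}=\Gamma(x_i,x_j)$. Write $\varpi$ for any quantity that is $O(d^{CS_1}\log^Cd)$, where $C$ depends only on $h,p$. Finitely many such quantities occur. Since $S_1\to0$ as $\tau\to0$, we may assume that each is at most $d^{1/20}$.

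*Step 1: pointwise bounds.* Call $x$ good if $|z|^2\le C\log d$ and $||x|^2-d|\le\sqrt d\log d$. Call a pair good if both points are good and $|x\cdot x'|\le\sqrt d\log d$. For suitable $C$, an independent pair fails to be good with probability at most $d^{-10p}$. So with probability $1-o(1)$, all pairs of distinct samples are good and $\frac1n\sum_ix_ix_i^\top\preceq2I$.

Let $S=\beta^2$. By (5), $\|\Sigma-\bar M^2\|_{\rm op}\le3d^{-5/4}$. For good points and pairs, this gives
$$x^\top\Sigma x-\operatorname{tr}\Sigma=S(|z|^2-r)+O(d^{-1/4}),\qquad x^\top\Sigma x'=Sz\cdot z'+O(d^{-1/4}).$$
Thus $w^{\pm1}$, $\Gamma(x,x')$ and $\|\Gamma(x,\cdot)\|_{L^4}=e^{2|\Sigma x|^2}$ are at most $\varpi$. By (3), so is $|\ell(x)|$.

The off-diagonal part of $K/n$ is within $\varpi d^{-1/4}$, in operator norm, of the positive semidefinite matrix $(e^{Sz_i\cdot z_j}/n)_{ij}$. Its diagonal entries are $\nu w(x_i)$. Hence
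$$K/n\succeq I/\varpi. \tag{13}$$
At $M_0$ we have $w(x_i)=1+o(1)$ and $K/n\succeq\tau I/2$. Together with $|y|^2\le2n$, this gives $\mathcal E(M_0)=O(1)$.

*Step 2: uniform concentration.* Let $\ell_i=\ell(x_i)$ and let $v$ be a unit vector. Consider the averages
$$\frac1n\sum_i\ell_i,\qquad\frac1n\sum_{j\ne i}K_{ij}\ell_j\quad(\text{given }x_i),\qquad\frac1n\sum_j\ell_j\Gamma(x_j,\cdot)\in L^2,$$
$$\frac1n\sum_iw(x_i)(\ell_i^2-\tau^{-2})(v\cdot x_i)^2,\qquad\frac1{n^2}\sum_{i\ne j}\ell_i\ell_jK_{ij}(v\cdot x_i)(v\cdot x_j).$$
Restrict each summand to good points or pairs. By Hölder's inequality and Lemma 6, this changes the expectations by $O(d^{-2})$. The first three kinds of summand are then bounded by $\varpi$. The last two are bounded by $\varpi d$ and have variance at most $\varpi$.

By (3) and Lemma 6, all restricted summands are locally Lipschitz in $(M,v)$, with constants polynomial in $d$. A net of logarithmic cardinality $O(d^2\log d)$ therefore suffices. The Azuma and Bernstein inequalities show that, uniformly, each average is within
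$$\varpi\,(d/\sqrt n+d^3/n)\le\varpi d^{-3/2}$$
of its population value. Here we used $n\ge d^5$.

*Step 3: the empirical solution.* Put $\hat\ell=n\lambda(M)$. It satisfies $K\hat\ell/n+\hat\mu\mathbf 1=y$ for some $\hat\mu$, and $\mathbf 1^\top\hat\ell=0$. Let $\zeta=\Pi(\ell_i)_i-\hat\ell$. Step 2 and (3) give
$$\|K\zeta/n+(\mu-\hat\mu)\mathbf 1\|_\infty\le\varpi d^{-3/2}.$$
Taking the inner product with $\zeta$ and using (13) bounds $|\zeta|/\sqrt n$ by $\varpi d^{-3/2}$. Averaging the coordinates gives the same bound for $|\mu-\hat\mu|$. Isolating the diagonal term in each coordinate then gives
$$\max_i|\hat\ell_i-\ell_i|\le\varpi d^{-3/2}. \tag{14}$$

*Step 4: the gradient and the predictor.* Differentiation gives $-\frac12\nabla\mathcal E=M\widehat A$, where
$$\widehat A=\frac\nu n\sum_iw(x_i)(\hat\ell_i^2-\tau^{-2})x_ix_i^\top+\frac1{n^2}\sum_{i\ne j}\hat\ell_i\hat\ell_jK_{ij}x_ix_j^\top+\frac1{n^3\tau^2}\sum_{i,j}K_{ij}x_ix_j^\top.$$
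The last term has operator norm at most $\varpi/n$. By (14) and $\frac1n\sum_i(v\cdot x_i)^2\le2$, replacing $\hat\ell$ by $\ell$ changes $v^\top\widehat Av$ by at most $\varpi d^{-3/2}$. Step 2 now yields $\|\widehat A-A\|_{\rm op}\le d^{-7/5}$.

Likewise, $f_M=\frac1n\sum_j\hat\ell_j\Gamma(x_j,\cdot)+\hat\mu$ is within $o(1)$ in $L^2$ of $\Gamma\ell+\mu=f_\star-\nu w\ell$.

### C.3 FINITELY MANY KEYS

Let $g_j$ be the rows of $G$. Put $Z(u)=\frac1m\sum_je^{g_j\cdot u}$ and $\delta Z=Z-e^{|u|^2/2}$. Then
$$\langle\psi(u),\psi(u')\rangle=\frac{Z(u+u')}{Z(u)Z(u')}.$$

Fix $u_0$ and expand $\delta Z(u_0+\zeta)$ in powers of $\zeta$. Its $k$th derivative at $u_0$ is a centered average of the tensors $e^{g_j\cdot u_0}g_j^{\otimes k}$. The root mean square of its Frobenius norm is at most
$$m^{-1/2}\big(\mathbb E\,e^{2g\cdot u_0}|g|^{2k}\big)^{1/2}\le m^{-1/2}e^{2|u_0|^2}(d+4k)^{k/2}.$$
Summing the Taylor series gives
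$$\Big(\mathbb E_G\sup_{|u-u_0|\le d^{-1/2}}\big(|\delta Z(u)|+|\nabla\delta Z(u)|\big)^2\Big)^{1/2}\le C\sqrt{d/m}\;e^{2|u_0|^2}. \tag{15}$$

Take a $d^{-2}$-net of the pairs $(\beta,\omega)$ that occur in (5). For $M\in\mathcal T$, some $\bar M$ from this net satisfies $|(M-\bar M)x|\le d^{-1/2}$ whenever $|x|\le3\sqrt d$. Apply (15) at $\bar Mx_i$, $\bar M(x_i+x_j)$, $\bar Mx$ and $\bar M(x_i+x)$, where $x$ is a test point with $|x|^2\le2d$.

We have $|\bar Mx_i|^2\le2\log n$. For each absolute $C$, we also have $\mathbb E_xe^{C|\bar Mx|^2}\le n^{2C}$ when $\tau$ is small. Jensen's inequality gives $Z(u)\ge\exp(u\cdot\frac1m\sum_jg_j)\ge1/2$ at all the points concerned. Consequently
$$|\langle\psi(u),\psi(u')\rangle-e^{u\cdot u'}|\le4|\delta Z(u+u')|+4e^{|u+u'|^2/2}(|\delta Z(u)|+|\delta Z(u')|).$$
Test points with $|x|^2>2d$ have probability $e^{-cd}$. They are negligible because $|\psi|^2\le m$ and $\|\Gamma(x_i,\cdot)\|_{L^4}\le\varpi$.

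By Markov's inequality, uniformly on $\mathcal T$, the entries $K_{ij}$, their gradients, and the $L^2$ functions $\langle\psi(Mx_i),\psi(M\cdot)\rangle$ are within $n^Cm^{-1/2}$ of their exact counterparts, with $C$ absolute. By (13), $\mathcal E$, $\nabla\mathcal E$ and $f_M$ depend on these quantities with Lipschitz constant at most an absolute power of $n$. Taking $C_\star$ large proves Proposition 4. ∎

## D THE RELEVANT DIRECTIONS GROW: PROOF OF PROPOSITION 5

In this appendix constants do not depend on $\tau$. Let $U_k(e)=\mathbb E[e\,z^{\otimes k}]$, so that $|U_k(e)|^2\le(2r)^kk!\,\|e\|^2$. Pairing (6) with $e$ gives
$$\mathcal R+\sum_{k\ge0}\frac{S^k}{\nu\,k!}|U_k(e)|^2=\langle h,e\rangle. \tag{16}$$
Since $w\ge e^{-rS}$, both $\|e\|$ and $\mathcal R$ are at most $e^{rS}\le2$. Also $\mathbb Ew\ge1$ by Jensen's inequality, and $\mathbb Ew\to1$ as $S\to0$.

**Part (ii).** Equation (6) gives $\|we\|_{L^4}\le C/\nu$. Moreover $\mathbb P(w>2)\le Ce^{-c/S_1}$. Hence
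$$\|we\|^2\le2\mathcal R+C\nu^{-2}e^{-c/(2S_1)},$$
and the last term tends to zero with $\tau$.

**Part (i).** Take any sequence with $\tau\to0$ and $\mathcal R\ge\varepsilon_1^2/8$. It suffices to find a subsequence along which both conclusions eventually hold. Note that $S\to0$. Pass to a subsequence with $e\rightharpoonup e_\infty$ in $L^2$ and $S^k/\nu\to t_k\in[0,\infty]$ for every $k$. By (16),
$$\limsup\mathcal R\le\langle h,e_\infty\rangle,\qquad U_k(e_\infty)=0\ \text{ whenever }t_k=\infty. \tag{17}$$

If $t_{k_\star}=\infty$, then $e_\infty$ is orthogonal to all polynomials of degree at most $k_\star$. Since $\|e_\infty\|\le1$, (17) would give $\limsup\mathcal R\le\|h_{>k_\star}\|<\varepsilon_1^2/8$. So $t_{k_\star}<\infty$. As $S_1^{k_\star}/\nu\to\infty$, eventually $S<S_1/2$.

Let $k\ge1$ be the first index with $t_k<\infty$. Then $S^{k-1}/\nu\to\infty$ and $S^{k+1}/\nu\to0$, and $e_\infty$ has no component of degree below $k$. Pair (6) with a polynomial $\varphi$ of pure Hermite degree at least $k$. The terms of the kernel expansion of order below $k$ vanish, and those of order above $k$ sum to $O(S^{k+1}/\nu)$. In the limit,
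$$\langle e_\infty,\varphi\rangle+t_k\langle(e_\infty)_k,\varphi\rangle=\langle h,\varphi\rangle.$$
Therefore $e_\infty=h_k/(1+t_k)+h_{>k}$.

The third term of (8) tends to zero. The second equals
$$\sum_{j\ge1}\frac{S^{j-1}}{\nu\,(j-1)!}|U_j(e)|^2\ge0.$$

*Case $h_k\ne0$.* Then $U_k(e)$ has a nonzero limit, so the summand with $j=k$ tends to infinity. The first term of (8) is at least $-2r$. Hence (8) tends to infinity.

*Case $h_k=0$.* Then (17) gives $\limsup\mathcal R\le\|h_{>k}\|^2$, so $h_{>k}\ne0$. By weak lower semicontinuity and (A2),
$$\liminf\mathbb E[we^2(|z|^2-r)]\ge\mathbb E[h_{>k}^2|z|^2]-r\|h_{>k}\|^2>0.$$

In both cases (8) has a positive lower limit. Since $\nu\to0$, we conclude that $a_V-a_\perp\to\infty$. ∎

## E ASSEMBLY OF THE PROOF OF THEOREM 1

### E.1 PROOF OF THEOREM 1(b)

Work on the events of Propositions 3 and 4, with $\Lambda=m^5$. Let $M(t)$ interpolate $M_0-\frac\Delta2\sum_{j<k}\nabla\mathcal E(M_j)$ linearly at the times $t=k\Delta$. While the iterates are in $\mathcal T$, this path is within $2\alpha^{-1/2}$ of them, and
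$$\dot M=-\tfrac12\nabla\mathcal E(M)+O(\alpha^{-1/4}).$$
Write $\nu=\nu(M(t))$.

*Step 1: a symmetric reference path.* Solve
$$\dot{\bar M}=\bar M\bar A,\qquad\bar A=A(\nu,\bar M^2),\qquad\bar M(0)=M_0,$$
among matrices $\bar M=\beta P+\omega(I-P)$. This is possible because, at such a matrix, $\bar A$ commutes with all orthogonal maps of $V^\perp$ and with the group in (A1). It is therefore scalar on each of the two subspaces.

Put $S=\beta^2$ and $D=M-\bar M$. Let $t_\star$ be the first time at which one of the following occurs:
$$t=N\Delta,\qquad t=2\log d,\qquad\nu=\tfrac52\tau,\qquad S=\tfrac34S_1,\qquad\|D\|_{\rm op}=\tfrac12d^{-5/4}.$$
By (2), $\nu\ge0.9\,\varepsilon_1\tau$ up to $t_\star$. All margins to the constraints defining $\mathcal T$ are much larger than $\alpha^{-1/4}$, so by induction the iterates remain in $\mathcal T$ up to $t_\star$. We will exclude the last four alternatives.

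We have $\|\bar M^2-SP\|_F=O(d^{-1/2}\log d)$. By Lemma 6, the two eigenvalues of $\bar A$ differ from $a_V,a_\perp$ by $O(d^{-1/2}\log d)$. Also $\Sigma-\bar M^2=M^\top D+D^\top\bar M$ has Frobenius norm at most $C\sqrt{\log d}\,\|D\|_{\rm op}$. Proposition 4 and Lemma 6 thus give
$$\dot M=M(\bar A+E)+E',\qquad\|E\|_{\rm op}\le d^{-7/5}+C\sqrt{\log d}\,\|D\|_{\rm op},\qquad\|E'\|_F\le2n^{-10}. \tag{18}$$
Using $d\omega^2=\log n+O(1)$, we deduce
$$\frac d{dt}\log\nu=2a_\perp\log n+O(1),\qquad\|\dot M\|_F^2\ge\tfrac12a_\perp^2\log n-o(1). \tag{19}$$

*Step 2: the ridge stays small.* If $\nu\ge2\tau$, then (7) gives $\nu a_\perp\le-2$. By (19), $\nu$ cannot reach $5\tau/2$.

*Step 3: exponential growth.* Call a time exceptional if $\mathcal R<\varepsilon_1^2/8$. At such a time, (7) gives $\nu a_\perp\le-\varepsilon_1^2/8$. Now
$$\dot{\mathcal E}=-2\|\dot M\|_F^2+o(1/\log d),\qquad\mathcal E\ge0,\qquad\mathcal E(M_0)=O(1).$$
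By (19), the exceptional times have total length $O(1/\log d)$.

At all other times, $a_V-a_\perp\ge1$ by Proposition 5. The rates are always bounded, and $\omega(t)/\omega(s)=1+o(1)$. Consequently
$$\beta(t)\ge(1-o(1))\,e^{(t-s)/2}\beta(s)\qquad(0\le s\le t\le t_\star). \tag{20}$$
Since $\beta(0)\ge d^{-1/2}$ and $\beta\le1$, this gives $t_\star<2\log d$ and $\int_0^{t_\star}\beta\,dt\le3$.

Crossing from $S_1/2$ to $3S_1/4$ would take a time bounded below independently of $d$. All of that time would be exceptional, by Proposition 5(i). So $S$ cannot reach $3S_1/4$.

*Step 4: the path stays nearly symmetric.* By (18),
$$D(t)=\int_0^t(ME+E')(s)\,\bar M(s)^{-1}\bar M(t)\,ds.$$
From (20) and $\beta(0)=\omega(0)$, we have $\|M(s)\|_{\rm op}\le3\beta(s)$ and $\|\bar M(s)^{-1}\bar M(t)\|_{\rm op}\le2\beta(t)/\beta(s)$. The ratio $\delta=\|D\|_{\rm op}/\beta$ therefore satisfies
$$\delta(t)\le Cd^{-7/5}\log d+C\sqrt{\log d}\int_0^t\beta\,\delta\,ds.$$
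Since $\int\beta\le3$, Gronwall's inequality gives $\|D\|_{\rm op}\le d^{-7/5+o(1)}$. This excludes the last alternative. Hence $t_\star=N\Delta$, and $N\le2\log d/\Delta\le\eta^{-3}$.

*Step 5: the error at the stopping time.* By (19), $\log\nu$ moves at speed $O(\log d)$, so $t_\star\ge1/d$. By (2),
$$\log\nu(t_\star)\le\log\nu(t_\star-1/d)+O(\alpha^{-1/4}).$$
Over this interval $a_\perp$ changes by $o(1)$, by Lemma 6. So (19) gives $a_\perp(t_\star)\le o(1)$. Since $\nu(t_\star)=(1+o(1))\varepsilon_1\tau$, equation (7) yields $\mathcal R\le2\varepsilon_1^2+o(1)$.

By the second part of Proposition 3, $f_{\theta_N}-f_{M_N}=o(1)$ uniformly in $x$. Proposition 4(iii), Lemma 6 and Proposition 5(ii) now give
$$\|f_{\theta_N}-f_\star\|^2=\|we\|^2+o(1)\le5\varepsilon_1^2+o(1)<\varepsilon^2.\qquad∎$$

### E.2 EXTERNAL RESULTS USED IN THE PROOF

Besides elementary Gaussian tail bounds, we used the following.

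**Azuma's inequality in Hilbert space** (Pinelis, 1994). If a martingale starts at zero and has increments of norm at most $B$, then
$$\mathbb P\Big(\max_{j\le k}|X_j|\ge t\Big)\le2e^{-t^2/(2kB^2)}.$$

**Bernstein's inequality** (see Hoeffding, 1963, for the reduction of U-statistics to averages). Consider an average or a second-order U-statistic of $n$ independent, identically distributed samples, with summands bounded by $B$ and of variance at most $s^2$. With probability at least $1-2e^{-t}$, it is within $C(s\sqrt{t/n}+Bt/n)$ of its mean.

**Gaussian hypercontractivity.** A polynomial $Q$ of degree at most two in Gaussian variables satisfies $\|Q\|_{L^j}\le(j-1)\|Q\|_{L^2}$ for $j\ge2$.

**Gaussian operator norm.** An $n\times d$ standard Gaussian matrix has operator norm at most $\sqrt n+\sqrt d+t$ with probability at least $1-e^{-t^2/2}$.
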